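\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\def\cp{\stackrel{p}{\rightarrow}}
\def\cd{\stackrel{d}{\rightarrow}}
\def\tr{{\rm tr}}
\def\var{{\rm Var}}
\def\op{{\rm op}}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\bu{\boldsymbol u}
\def\eps{\varepsilon}

\title{\bf Spatial-sign based High Dimensional White Noise Test without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial-sign white noise statistic of \citet{zcw} is asymptotically normal for i.i.d.\ elliptical data and a fixed number of lags. We extend this limit to non-stationary martingale difference signs whose memory and number of lags are $o(n)$, and show that no studentization works when the memory is of order $n$. We then give an asymptotically equivalent randomized statistic which, under conditional symmetry alone, is exactly standard normal for every sample size, dimension and number of lags. Without symmetry, an equivalent statistic that is valid for all martingale difference signs exists if and only if $p=o(n)$. The local power is also derived.
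\end{abstract}

\noindent{\it Keywords:} Conditional heteroskedasticity, High-dimensional data, Spatial sign, White noise test

\section{Introduction}
We study the problem of deciding whether a time series of length $n$ and dimension $p$ is white noise. The portmanteau test and its multivariate version \citep{hosking} solve it when $p$ is small. In financial data, $p$ may exceed $n$, the tails are heavy, and the conditional covariance matrix reacts to past observations. A series with all these features can still be white noise, so a test should keep its level in their presence.

High dimensional tests are mostly of max-type or of sum-type. Max-type tests \citep{cyz,cjs} aim at sparse alternatives. For dense alternatives, \citet{llyy} and \citet{flm} developed sum-type tests in the independent component model. \citet{chll} recently removed that model and treated fixed and diverging $p$ together by a sign-flip bootstrap. Their main null theorems assume i.i.d.\ data, a bounded spectrum and a fixed number of lags. Dependent white noise has been handled by self-normalization \citep{ws}, by the multiplier bootstrap \citep{zc,lyz} and, for $p=1$ with many lags, by \citet{shao}. These procedures are justified asymptotically and are built from sample moments.

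Spatial signs avoid moment conditions on the size of the observations. \citet{pv} studied a sign portmanteau statistic for independent spherical directions, and Theorem 1 of \citet{zcw} extended its normal limit to i.i.d.\ elliptical data with a general scatter matrix. We strengthen that theorem in three steps. First, for the same statistic, we remove independence, identical distribution and ellipticity, and allow $o(n)$ lags (Theorem \ref{th1}). No mixing rate is needed, only a memory of length $o(n)$, and this length is sharp (Theorem \ref{th2}). Second, an asymptotically negligible randomized change of the statistic turns the limit theorem into a finite-sample identity. The only assumption is conditional symmetry of the signs (Theorem \ref{th3}). Third, symmetry can also be dropped, asymptotically, exactly when $p=o(n)$ (Theorems \ref{th3} and \ref{th4}). Theorem \ref{th5} shows that the change costs no local power against moving averages.

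Several ideas are borrowed. Stopping a martingale at a fixed amount of observed information goes back at least to \citet{ls}; see also \citet{harris}. We combine it with the embedding of \citet{sk}. Closest in spirit, \citet{rm} use a pilot sample and a variance budget to build finite-sample confidence sets for a mean that are efficient under i.i.d.\ sampling. Exact inference from scalar signs under unknown heteroskedasticity appears in \citet{cdu}. The effect behind Theorem \ref{th2} is known for the $t$-test \citep{pz}, and Theorem \ref{th4} uses the rare-atom device of \citet{bs}.

Section 2 presents the procedure and the theorems. Section 3 verifies the conditions in some models; no simulations are reported. Section 4 contains the proofs.

\section{Test Procedure}
We observe $\eps_1,\ldots,\eps_n\in\mathbb R^p$ with known center zero. Their law, $p$ and the number of lags $H<n$ may depend on $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_r=(E|X|^r)^{1/r}$. Let $U(x)=|x|^{-1}xI(x\ne0)$, $U_t=U(\eps_t)$ and $\F_t=\sigma(U_1,\ldots,U_t)$. For $t\le0$, $U_t=0$ and $\F_t$ is trivial. The statistic of \citet{zcw} is
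\[
T_S=\sum_{h=1}^H\frac1{n-h}\sum_{h<s<t\le n}U_{s-h}^\top U_{t-h}\,U_s^\top U_t=\sum_{t=1}^nD_t,
\]
where
\[
D_t=w_t^\top U_t,\qquad w_t=\sum_{h=1}^H\frac1{n-h}\sum_{h<s<t}(U_{s-h}^\top U_{t-h})U_s .
\]
The vector $w_t$ is $\F_{t-1}$-measurable. Put $T_k=\sum_{t\le k}D_t$ and $Q_k=\sum_{t\le k}D_t^2$.

\citet{zcw} show that $T_S/\sigma_S\cd N(0,1)$, where $\sigma_S^2=\frac H2\tr^2(\Omega^2)$ and $\Omega=E(U_tU_t^\top)$. They take $H$ fixed and the data i.i.d.\ elliptical, with a covariance matrix satisfying $\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$ and a further exponential condition. We use the following conditions instead.
\begin{itemize}
\item[(A1)] {\it (Null hypothesis)} $E(U_t\mid\F_{t-1})=0$ for $1\le t\le n$.
\item[(A2)] {\it (Directions)} There are a constant $K$ and a nonrandom matrix $\Omega\ge0$ of trace one such that, for all $v\in\mathbb R^p$ and $1\le t\le n$,
\[
E\{(v^\top U_t)^2\mid\F_{t-1}\}\ge K^{-1}v^\top\Omega v,\qquad
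E\{(v^\top U_t)^4\mid\F_{t-1}\}\le K(v^\top\Omega v)^2 .
\]
\item[(A3)] {\it (Lags and memory)} $H=o(n)$, and $\beta_n(q)\to0$ for some integers $1\le q=o(n)$. Here $\beta_n(q)$ is the maximum over $j\ge1$ of the expected total variation distance between the law of $(U_{j+q},\ldots,U_n)$ and its conditional law given $\F_j$.
\item[(A4)] {\it (Spectrum)} $\rho_n:=\tr^2(\Omega^4)/\{H\,\tr^4(\Omega^2)\}\to0$.
\end{itemize}
These conditions involve neither the lengths $|\eps_t|$ nor the ratio $p/n$. Since $\rho_n\le1/H$, Condition (A4) is automatic when $H\to\infty$.

\begin{theorem}\label{th1}
Let $s_n^2=\var(T_S)$. Under (A1)--(A4), $Q_n/s_n^2\cp1$ and
\[
T_S/\sqrt{Q_n}\cd N(0,1).
\]
If moreover the $U_t$ are i.i.d.\ and $\Omega=E(U_tU_t^\top)$, then $s_n/\sigma_S\to1$.
\end{theorem}

Section 3 shows that this contains Theorem 1 of \citet{zcw}. The requirement $q=o(n)$ cannot be relaxed, whatever variance estimator is used.

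\begin{theorem}\label{th2}
Let $c\in(0,1/2)$, $H=1$, and let $p\to\infty$ through even values. There are weakly stationary white noises that satisfy (A1), (A2), (A4) and $\beta_n(q)=0$ for $q\ge2cn$, and for which $\lim P(T_S>0)>1/2$. Hence there is no positive statistic $\hat s$ with $T_S/\hat s\cd N(0,1)$.
\end{theorem}

To go further we must change the statistic. Fix a pilot length $1\le m<n$ and a cap $b\in(0,\infty]$. Let $\hat\sigma=(n/m)Q_m^{1/2}$ and, with $0/0=0$,
\[
X_t=0\quad(t\le m),\qquad X_t=\frac{D_t}{\max(\hat\sigma,\,|w_t|/b)}\quad(t>m).
\]
Thus $|X_t|\le b$. Draw independent standard Brownian motions $B_1,\ldots,B_{n+1}$, independently of the data, and let $\theta_t=\inf\{s\ge0:|B_t(s)|=|X_t|\}$. We pay $\theta_t$ for the increment $X_t$ out of a total budget of one. That is, $R_0=1$, $R_t=(R_{t-1}-\theta_t)_+$, and
\[
Z=\sum_{t=1}^n\zeta_t+B_{n+1}(R_n),\qquad
\zeta_t=\begin{cases}X_t,&\theta_t\le R_{t-1},\\ B_t(R_{t-1}),&\theta_t>R_{t-1}.\end{cases}
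\]
So $Z$ adds the standardized increments of $T_S$ until the budget runs out, and fills any unspent budget with Gaussian noise. We reject when $Z>z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th3}
\begin{itemize}
\item[(i)] Suppose that $U_t$ and $-U_t$ have the same conditional law given $\F_{t-1}$, for every $t$. Then $Z\sim N(0,1)$ exactly, for all $n,p,H,m$ and $b$.
\item[(ii)] Under (A1) alone, $\sup_x|P(Z\le x)-\Phi(x)|\le5\sqrt b$, for all $n,p,H$ and $m$.
\item[(iii)] Suppose that (A1)--(A4) hold and that $(U_t)$ is strictly stationary. If $(H+q)/m\to0$, $m/n\to0$ and $b^2n\,\tr(\Omega^2)\to\infty$ (with $b=\infty$ allowed), then $Z-T_S/\sqrt{Q_n}\cp0$.
\end{itemize}
\end{theorem}

The randomization can be removed at an arbitrarily small price. Fix $\eta\in(0,1)$ and reject when $P(Z>z_{\alpha(1-\eta)}\mid\F_n)\ge1-\eta$. Under (i), Markov's inequality shows that this nonrandomized test has level $\alpha$ in every finite sample. Under (iii), it agrees with the test $T_S/\sqrt{Q_n}>z_{\alpha(1-\eta)}$ with probability tending to one.

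Under symmetry we simply take $b=\infty$. If $p=o(n)$, we may take $b=(p/n)^{1/4}$. Then (iii) applies because $\tr(\Omega^2)\ge1/p$, and (ii) bounds the error by $5(p/n)^{1/8}$ over all laws satisfying (A1). No statistic can do this in higher dimension.

\begin{theorem}\label{th4}
Let $H=o(n)$, $p/n\to\gamma\in(0,\infty]$ and $\alpha\in(0,1)$. Let $Z_n$ be any statistic, randomized or not, such that $Z_n-T_S/\sigma_S\cp0$ for i.i.d.\ $N(0,I_p)$ data. Then there are laws $P_n^*$ of weakly stationary white noises, with $N(0,I_p)$ marginals and satisfying (A1), such that
\[
\liminf_nP_n^*(Z_n>z_\alpha)>\alpha .
\]
If $\gamma=\infty$, the left side can be made arbitrarily close to one.
\end{theorem}

Consequently, for $p\to\infty$ and $H=o(n)$, a statistic that is equivalent to $T_S/\sigma_S$ in this sense and has asymptotic level $\alpha$ uniformly under (A1) exists if and only if $p=o(n)$.

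We turn to the power against the alternative considered by \citet{zcw},
\begin{equation}\label{h1}
\eps_t=A_0r_t\bu_t+A_1r_{t-1}\bu_{t-1}.
\end{equation}
Here the $\bu_t$ are i.i.d.\ uniform on the unit sphere, and the $r_t>0$ are i.i.d.\ and independent of them. Let $\Sigma_0=A_0^\top A_0$, $\Sigma_1=A_1^\top A_1$, $\Sigma_{01}=A_0^\top A_1$ and $c_1=E(r_t)E(r_t^{-1})$. We assume:
\begin{itemize}
\item[(A5)] $p\to\infty$, $p=O(n)$, the eigenvalues of $\Sigma_0$ lie in $[K^{-1},K]$, $\tr(\Sigma_1)=O(p/n)$, and $(r_1/r_2)^2$ is uniformly integrable over $n$.
\end{itemize}
The last requirement holds for normal innovations, for fixed finite scale mixtures of normals, and for $t_\nu$ innovations with fixed $\nu>2$.

\begin{theorem}\label{th5}
Assume (\ref{h1}) and (A5). Take $H=1$, $b=\infty$, $m\to\infty$ and $m=o(n)$. Then $Z-T_S/\sqrt{Q_n}\cp0$ and $Z-\Delta_n\cd N(0,1)$, where
\[
\Delta_n=\frac{nc_1^2\,\tr(\Sigma_0\Sigma_1)+2c_1\tr^2(\Sigma_{01})}{\sqrt2\,\tr(\Sigma_0^2)} .
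\]
\end{theorem}

Both tests therefore have power $\Phi(-z_\alpha+\Delta_n)+o(1)$. The first term of $\Delta_n$ is the shift given in the arXiv version of \citet{zcw}. The second is absent there, although its analogue appears in Theorem 5 of \citet{flm}. It can matter: for normal innovations with $p=n$, $A_0=I_p$ and $A_1=n^{-1/2}I_p$, the limiting shift is $3/\sqrt2$ rather than $1/\sqrt2$.

\section{Examples}
\begin{proposition}\label{pr}
Let $(\G_t)$ be a filtration, and let $g_t\sim N(0,I_p)$ be $\G_t$-measurable and independent of $\G_{t-1}$. Let $\eps_t=r_t\Xi_t^{1/2}g_t$, where the $r_t>0$ are arbitrary and $\Xi_t$ is $\G_{t-1}$-measurable. Suppose that $K_0^{-1}\Xi\le\Xi_t\le K_0\Xi$ for a nonrandom $\Xi\ne0$ with $\tr(\Xi)\ge16\|\Xi\|_\op$. Then (A1) and (A2) hold with $\Omega=\Xi/\tr(\Xi)$, and $K$ depends only on $K_0$.
\end{proposition}

\begin{itemize}
\item[(I)] {\it I.i.d.\ elliptical data.} Here $\Xi_t=\Xi$ and $\beta_n(1)=0$. The condition $\tr(\Xi^4)=o(\tr^2(\Xi^2))$ gives $\|\Xi\|_\op^2=o(\tr(\Xi^2))$, hence $\|\Xi\|_\op=o(\tr(\Xi))$. By Proposition \ref{pr}, $E(U_tU_t^\top)$ lies between constant multiples of $\Xi/\tr(\Xi)$. So (A2) and (A4) hold with $\Omega=E(U_tU_t^\top)$. We recover Theorem 1 of \citet{zcw}, for all $H=o(n)$ and without the exponential condition.
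\item[(II)] {\it Conditional heteroskedasticity.} In Proposition \ref{pr}, let $\Xi_t$ be any function of $t$ and $g_{t-1},\ldots,g_{t-q+1}$. Then $\beta_n(q)=0$. Leverage effects and structural breaks are allowed.
\item[(III)] {\it Non-elliptical data.} Let $\eps_{tj}=r_t\sigma_{tj}e_{tj}$, with independent Rademacher variables $e_{tj}$ and arbitrary $r_t>0$. Let $\sigma_{tj}\in[1,K_0]$ be functions of $e_{t-1},\ldots,e_{t-q+1}$. Then (A1) holds, $\beta_n(q)=0$, and Khintchine's inequality gives (A2) with $\Omega=I_p/p$.
\item[(IV)] {\it Unrestricted dynamics.} Let $\eps_t=r_tA_te_t$, where $r_t>0$, the $e_t$ are independent symmetric vectors, and $A_t$ is any matrix function of the earlier $e_s$. Theorem \ref{th3}(i) applies, even if $A_t$ is singular, explosive or has long memory.
\end{itemize}

\section{Appendix}
Constants $C$ depend only on the constants in the conditions.

\subsection{Preliminary lemmas}
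Assume (A1), (A2) and $H\le n/2$. Put $\ell=H+q$, $\tau=\tr(\Omega^2)$ and
\[
Y_t=\big((n-h)^{-1/2}U_{t-h}\otimes U_t\big)_{h=1}^H,\quad S_k=\sum_{t\le k}Y_t,\quad \Gamma_t=E(Y_tY_t^\top),\quad G=n^{-1}I_H\otimes\Omega\otimes\Omega .
\]
The $Y_t$ are martingale differences and $D_t=S_{t-1}^\top Y_t$. Also $\kappa:=\tr(G^2)=H\tau^2/n^2$ and $\tr(G^4)=\rho_n\kappa^2$. Write $D_t=\tilde D_t+N_t$ with $\tilde D_t=S_{t-\ell}^\top Y_t$.

Martingale differences $d_t$ in a Hilbert space satisfy $\|\sum d_t\|_4\le3\|(\sum|d_t|^2)^{1/2}\|_4$ \citep{burk}. Hence
\begin{equation}\label{burk}
\Big\|\sum d_t\Big\|_4^2\le9\sum\|d_t\|_4^2 .
\end{equation}
If $d_t$ is adapted and $E(d_t\mid\F_{t-\ell})=0$, then splitting the indices modulo $\ell$ and using Doob's inequality gives
\begin{equation}\label{block}
\Big\|\max_{j\le k}\Big|\sum_{t\le j}d_t\Big|\Big\|_2^2\le4\ell\sum_{t\le k}\|d_t\|_2^2 .
\end{equation}

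\begin{lemma}\label{le1}
\begin{itemize}
\item[(a)] For an $\F_{t-H-1}$-measurable matrix $L$, $E(|LY_t|^4\mid\F_{t-H-1})\le C\tr^2(LGL^\top)$.
\item[(b)] For nonrandom $L$ and a set $I$ of $j$ indices, $\|\sum_{s\in I}LY_s\|_4^2\le Cj\,\tr(LGL^\top)$.
\item[(c)] $\|\tilde D_t\|_4^2\le Ct\kappa$, $\|N_t\|_2^2\le C\ell\kappa$ and $\|w_t\|_2^2\le CH\tau/n$.
\item[(d)] $\Gamma_t\le CG$ for all $t$, and $\Gamma_t\ge K^{-2}G$ for $t>H$.
\end{itemize}
\end{lemma}
{\it Proof.} By (A2), $U_t=\Omega^{1/2}\xi_t$ for a vector $\xi_t$ in the range of $\Omega$. Minkowski's inequality over the rows gives $E(|L\xi_t|^4\mid\F_{t-1})\le K|L|^4$ for $\F_{t-1}$-measurable $L$. We claim that, for $d\le3$ and nonrandom vector-valued $d$-linear maps $f_i$ indexed by $i=(i_1<\cdots<i_d)$,
\begin{equation}\label{multi}
\Big\|\sum_if_i(\xi_{i_1},\ldots,\xi_{i_d})\Big\|_4^2\le C\sum_i|f_i|^2,
\end{equation}
where $|f_i|^2$ is the sum of the squared coefficients. Indeed, grouping by $i_d=t$ turns the sum into $\sum_tL_t\xi_t$, where $L_t$ is a predictable matrix-valued form of degree $d-1$. By (\ref{burk}), the left side is at most $9\sqrt K\sum_t\|L_t\|_4^2$, and we induct on $d$. The same proof works conditionally on $\F_j$ when all indices exceed $j$.

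The case $d=2$, conditionally on $\F_{t-H-1}$, gives (a), since $(n-h)^{-1}\le2/n$. Then (b) follows from (\ref{burk}). Together they give $\|\tilde D_t\|_4^2\le C\|G^{1/2}S_{t-\ell}\|_4^2\le Ct\kappa$.

Next, for a set $J$ of pairs $(h,s)$ with $h\le H$ and $h<s<t$, and a nonrandom matrix $M$, let
\[
W=\sum_{(h,s)\in J}(n-h)^{-1}(\xi_{s-h}^\top\Omega\xi_{t-h})M\xi_s .
\]
Within each of the classes $s<t-h$ and $s>t-h$, the three indices are distinct and determine $(h,s)$, so (\ref{multi}) applies. At most $H$ terms have $s=t-h$. By the conditional Cauchy--Schwarz inequality, each has second moment at most $C\tau|M|^2/n^2$. Therefore
\[
\|W\|_2^2\le C(\#J+H^2)\tau|M|^2/n^2.
\]
Taking all pairs and $M=\Omega^{1/2}$ gives $W=w_t$. Taking $s>t-\ell$ and $M=\Omega$ gives $N_t=W^\top\xi_t$ with $\#J\le\ell H$. This proves (c).

The upper bound in (d) follows from (a). For $t>H$ and nonrandom matrices $M_h$, (A1) and (A2) give
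\[
E\Big(\sum_hU_{t-h}^\top M_hU_t\Big)^2\ge K^{-1}\sum_hE|\Omega^{1/2}M_h^\top U_{t-h}|^2\ge K^{-2}\sum_h\tr(M_h^\top\Omega M_h\Omega),
\]
which yields the lower bound. \hfill$\Box$

\begin{lemma}\label{le2}
Let $V_k=\sum_{s<t\le k}\tr(\Gamma_s\Gamma_t)$ and $\bar Q_k=\sum_{t\le k}E(D_t^2\mid\F_{t-1})$. For $\ell\le k\le n$,
\[
E|Q_k-V_k|+E|\bar Q_k-V_k|\le Ck^2\kappa\{\beta_n(q)^{1/2}+\rho_n^{1/2}+(\ell/k)^{1/2}\}.
\]
\end{lemma}
{\it Proof.} By Lemma \ref{le1}(c), $\sum_{t\le k}E|D_t^2-\tilde D_t^2|\le Ck^2\kappa(\ell/k)^{1/2}$. By (\ref{block}), replacing $\tilde D_t^2$ or $E(\tilde D_t^2\mid\F_{t-1})$ with $E(\tilde D_t^2\mid\F_{t-\ell})$ changes the sum by at most $C(\ell k^3)^{1/2}\kappa$ in $L^2$. It remains to compare $E(\tilde D_t^2\mid\F_{t-\ell})$ with $\sum_{s<t}\tr(\Gamma_s\Gamma_t)$ for each $t\le k$.

Let $\pi_t$ be the total variation distance between the law of $Y_t$ and its conditional law given $\F_{t-\ell}$. Since $Y_t$ is a function of $U_{t-H},\ldots,U_t$, we have $E\pi_t\le\beta:=\beta_n(q)$. For two laws $P,P'$ at distance $\pi$,
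\[
\Big|\int f\,d(P-P')\Big|^2\le2\pi\int f^2\,d(P+P').
\]
So Lemma \ref{le1}(a) gives, for $\F_{t-\ell}$-measurable $L$,
\begin{equation}\label{mix}
\big|E(|LY_t|^2\mid\F_{t-\ell})-\tr(L\Gamma_tL^\top)\big|\le C\pi_t^{1/2}\tr(LGL^\top).
\end{equation}
Take $L=S_{t-\ell}^\top$. Up to an $L^1$ error $C\beta^{1/2}\|G^{1/2}S_{t-\ell}\|_4^2\le Ck\kappa\beta^{1/2}$, the variable $E(\tilde D_t^2\mid\F_{t-\ell})$ equals
\[
S_{t-\ell}^\top\Gamma_tS_{t-\ell}=\sum_{s\le t-\ell}Y_s^\top\Gamma_tY_s+2\sum_{s\le t-\ell}S_{s-1}^\top\Gamma_tY_s .
\]
Each term of the first sum has $L^2$ norm at most $C\kappa$. By (\ref{block}), and (\ref{mix}) at time $s$ with $L=\Gamma_t^{1/2}$, this sum is within $C\kappa\{(\ell k)^{1/2}+k\beta^{1/2}\}$ of $\sum_{s\le t-\ell}\tr(\Gamma_s\Gamma_t)$ in $L^1$. The traces with $t-\ell<s<t$ add at most $C\ell\kappa$.

The second sum is a martingale, and Lemma \ref{le1} gives
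\begin{align*}
\|S_{s-\ell}^\top\Gamma_tY_s\|_2^2&\le Cs\,\tr(G\Gamma_tG\Gamma_t)\le Ck\,\tr(G^4)=Ck\rho_n\kappa^2,\\
\|(S_{s-1}-S_{s-\ell})^\top\Gamma_tY_s\|_2^2&\le\|\Gamma_t^{1/2}(S_{s-1}-S_{s-\ell})\|_4^2\,\|\Gamma_t^{1/2}Y_s\|_4^2\le C\ell\kappa^2 .
\end{align*}
Its $L^2$ norm is thus at most $Ck\kappa\{\rho_n^{1/2}+(\ell/k)^{1/2}\}$. Summing over $t\le k$ completes the proof. \hfill$\Box$

\medskip
The last lemma makes no assumption on the model.

\begin{lemma}\label{le3}
Suppose that, for all $u\in(0,1]$ and $\eta>0$,
\begin{equation}\label{path}
\sum_{t\le un}X_t^2\cp u^2,\qquad \lim_{u'\uparrow1}\limsup_nP\Big(\max_{k\ge u'n}\Big|\sum_{t>k}X_t\Big|>\eta\Big)=0 .
\end{equation}
Then $Z-\sum_{t\le n}X_t\cp0$.
\end{lemma}
{\it Proof.} The first condition and the continuity of $u^2$ give $\max_t|X_t|\cp0$, hence $\sum X_t^4\cp0$. Given the data, the $\theta_t$ are independent with mean $X_t^2$ and variance $2X_t^4/3$. So $\sum_{t\le un}\theta_t\cp u^2$. Let $\nu$ be the largest $k\le n$ with $\sum_{t\le k}\theta_t\le1$. Then $\nu/n\cp1$ and $R_n\cp0$. By construction,
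\[
\Big|Z-\sum_{t\le\nu}X_t\Big|\le\max_t|X_t|+|B_{n+1}(R_n)|\cp0 .
\]
The second condition gives $\sum_{t>\nu}X_t\cp0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
By Lemma \ref{le1}(d), $V_n\asymp n^2\kappa=H\tau^2$. Lemma \ref{le2} gives $E|Q_n/V_n-1|\to0$. Hence $s_n^2=EQ_n\sim V_n$ and $Q_n/s_n^2\cp1$. Moreover,
\[
E\max_tD_t^2\le2\Big(\sum_tE\tilde D_t^4\Big)^{1/2}+2\sum_tEN_t^2\le Cn^2\kappa(n^{-1/2}+\ell/n)=o(s_n^2).
\]
A martingale difference array with $E\max_tx_t^2\to0$ and $\sum x_t^2\cp v$, a constant, satisfies $\sum x_t\cd N(0,v)$ \citep{mcl}. This proves the normal limit. In the i.i.d.\ case, $\Gamma_t={\rm diag}\{(n-h)^{-1}\}\otimes\Omega\otimes\Omega$ for $t>H$, so $V_n\sim H\tau^2/2=\sigma_S^2$. \hfill$\Box$

\medskip
The same argument applies to linear combinations of $T_k$ and $T_n-T_k$. So if $k=\lfloor un\rfloor$ with $0<u<1$ and $V_k/V_n\to v$, then
\begin{equation}\label{joint}
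(T_k,\;T_n-T_k)/s_n\cd N\big(0,{\rm diag}(v,1-v)\big).
\end{equation}

\subsection{Proof of Proposition \ref{pr}}
Normalize $\tr(\Xi)=1$, so that the eigenvalues satisfy $\lambda_i\le1/16$. By concavity, $\log(1+2s\lambda_i)\ge16\lambda_i\log(1+s/8)$ for $s\ge0$. Thus
\[
E(g_t^\top\Xi g_t)^{-4}=\frac16\int_0^\infty s^3\prod_i(1+2s\lambda_i)^{-1/2}ds\le\frac16\int_0^\infty s^3(1+s/8)^{-8}ds<\infty .
\]
Condition on $\G_{t-1}$ and let $y=\Xi_t^{1/2}g_t$. Then $U_t=y/|y|$ is symmetric and $|y|^2\ge K_0^{-1}g_t^\top\Xi g_t$. By the Cauchy--Schwarz inequality,
\[
E(v^\top U_t)^4\le\{E(v^\top y)^8E|y|^{-8}\}^{1/2}\le C(v^\top\Xi v)^2,\qquad
E(v^\top U_t)^2\ge\frac{(E|v^\top y|)^2}{E|y|^2}\ge\frac{2v^\top\Xi v}{\pi K_0^2}.
\]
These properties pass to $\F_{t-1}\subset\G_{t-1}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
Fix $a\in(0,1)$ and let $k=\lfloor cn\rfloor$ and $\Lambda={\rm diag}(I_{p/2},-I_{p/2})$. Take i.i.d.\ $g_t\sim N(0,I_p)$ and an independent Rademacher variable $e$. Set
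\[
\eps_t=(I_p+ea\Lambda)^{1/2}g_t\quad\text{if }k<t\le2k\text{ and }T_k<0,\qquad \eps_t=g_t\quad\text{otherwise}.
\]
These are martingale differences with covariance matrix $I_p$, so they form a weakly stationary white noise. Proposition \ref{pr} gives (A1) and (A2) with $\Omega=I_p/p$. Also $\rho_n=p^{-2}$, and $\beta_n(q)=0$ for $q\ge2k$.

Let $P_0$ be the model in which the switch never occurs. Let $P_1$ be the model in which it always occurs, with $e=1$. Since $e=-1$ differs by a permutation of coordinates,
\[
P(T_S>0)=P_0(T_k\ge0,\,T_n>0)+P_1(T_k<0,\,T_n>0).
\]
Both models have independent observations and satisfy (A1)--(A4). In each, $\Gamma_t=(n-1)^{-1}\Omega_{t-1}\otimes\Omega_t$, where $\Omega_t=E(U_tU_t^\top)$. At switched times, symmetry gives $\Omega_t=(I_p+a_p\Lambda)/p$, and $a_p=E(U_t^\top\Lambda U_t)\to a$ by the law of large numbers. Hence $p\,\tr(\Omega_s\Omega_t)$ equals $1+a_p^2$ if both times are switched, and equals one otherwise.

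It follows that $2p^2V_k\to c^2$ and, under $P_j$, $2p^2(V_n-V_k)\to v_j$, where
\[
v_0=1-c^2,\qquad v_1=v_0+c^2\{(1+a^2)^2-1\}>v_0.
\]
By (\ref{joint}),
\[
P(T_S>0)\to\frac12+\frac1{2\pi}\Big(\arctan\frac{\sqrt{v_1}}c-\arctan\frac{\sqrt{v_0}}c\Big)>\frac12 .
\]
Dividing by a positive statistic does not change this probability. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Fix $\lambda\in\mathbb R$. Let $\phi(r)=e^{-\lambda^2r/2}$ and $M_t=\exp(i\lambda\sum_{s\le t}\zeta_s)$, so that $Ee^{i\lambda Z}=E\{M_n\phi(R_n)\}$. Let $E_t$ denote integration over $B_t$ only, and put
\[
k_t=E_t\{\phi(R_t)I(\theta_t\le R_{t-1})\}.
\]
This is a function of $|X_t|$ and $R_{t-1}$. Apply optional stopping to $\exp\{i\lambda B_t(s)+\lambda^2s/2\}$ at time $\min(\theta_t,R_{t-1})$. The reflection $B_t\mapsto-B_t$ preserves $\theta_t$, so
\begin{equation}\label{os}
\phi(R_{t-1})=k_t\cos(\lambda X_t)+E_t\{e^{i\lambda B_t(R_{t-1})}I(\theta_t>R_{t-1})\}.
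\end{equation}
By the definition of $\zeta_t$, it follows that $E_t\{e^{i\lambda\zeta_t}\phi(R_t)\}=\phi(R_{t-1})+ik_t\sin(\lambda X_t)$. The last term vanishes when $R_{t-1}=0$. Telescoping gives
\begin{equation}\label{cf}
Ee^{i\lambda Z}-e^{-\lambda^2/2}=i\sum_{t=1}^nE\{M_{t-1}I(R_{t-1}>0)\,k_t\sin(\lambda X_t)\}.
\end{equation}
Note that $X_t$ is a linear function of $U_t$ with $\F_{t-1}$-measurable coefficients. Its conditional law given $\F_{t-1}$ is unchanged if we also condition on $B_1,\ldots,B_{t-1}$, and this conditioning fixes $M_{t-1}$ and $R_{t-1}$.

\medskip\noindent(i) The variable $X_t$ is conditionally symmetric and $k_t\sin(\lambda X_t)$ is odd in $X_t$. Every term of (\ref{cf}) is therefore zero.

\medskip\noindent(ii) We may assume $b\le1$. Let $|\lambda|b\le1$, and put
\[
j_t=E_tI(\theta_t>R_{t-1}),\qquad d_t=E_t\phi(R_t)-\phi(R_{t-1})=k_t+j_t-\phi(R_{t-1})\ge0 .
\]
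Then $|k_t-\phi(R_{t-1})|\le d_t+j_t$, and (\ref{os}) gives $k_t\{1-\cos(\lambda X_t)\}\le d_t$. Since $|\sin y-y|\le|y|(1-\cos y)$ for $|y|\le1$,
\[
|k_t\sin(\lambda X_t)-\lambda X_t\phi(R_{t-1})|\le b|\lambda|(2d_t+j_t).
\]
By (A1), subtracting $\lambda X_t\phi(R_{t-1})$ from $k_t\sin(\lambda X_t)$ does not change (\ref{cf}). We have $\sum_tEd_t\le1$ by telescoping. Also $\sum_tE\{j_tI(R_{t-1}>0)\}\le1$, because $\theta_t>R_{t-1}>0$ occurs at most once. Hence $|Ee^{i\lambda Z}-e^{-\lambda^2/2}|\le3b|\lambda|$. Esseen's inequality \citep[Section XVI.3]{feller} states that, for $L>0$,
\[
\sup_x|P(Z\le x)-\Phi(x)|\le\frac1\pi\int_{-L}^L\frac{|Ee^{i\lambda Z}-e^{-\lambda^2/2}|}{|\lambda|}d\lambda+\frac{24}{\pi\sqrt{2\pi}\,L}.
\]
With $L=b^{-1/2}$, the right side is less than $5\sqrt b$.

\medskip\noindent(iii) By stationarity, $\Gamma_t=\Gamma$ for $t>H$. So $V_k=\frac12k^2\tr(\Gamma^2)+O(kH\kappa)$, with $\tr(\Gamma^2)\asymp\kappa$. By Lemma \ref{le2}, $(n/k)^2Q_k/s_n^2\to1$ in $L^1$ whenever $k/\ell\to\infty$. In particular, $\hat\sigma/s_n\cp1$ and $EQ_m/s_n^2\to0$. The array $x_t=D_t/s_n$ satisfies the first part of (\ref{path}). It satisfies the second because, by Doob's inequality,
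\[
\limsup_nE\max_{k\ge un}\Big(\sum_{t>k}x_t\Big)^2\le16(1-u^2).
\]

Fix $\eta\in(0,1)$ and let $A=\{|s_n/\hat\sigma-1|\le\eta\}\in\F_m$. On $A$, for $t>m$,
\[
|X_t-x_t|\le|x_t|\{\eta+I(|w_t|>bs_n)\}.
\]
Lemma \ref{le1}(c) gives $P(|w_t|>bs_n)\le C/(b^2n\tau)$. Applying the Cauchy--Schwarz inequality to the part $\tilde D_t$ of $D_t$, we obtain
\[
\sum_{t>m}E\{I_A(X_t-x_t)^2\}\le2\eta^2+C(b^2n\tau)^{-1/2}+C\ell/n .
\]
The variables $I_A(X_t-x_t)$, $t>m$, are martingale differences, $P(A)\to1$, and $\eta$ is arbitrary. Together with $EQ_m/s_n^2\to0$ and Doob's inequality, this shows that
\[
\sum_t(X_t-x_t)^2\cp0,\qquad\max_k\Big|\sum_{t\le k}(X_t-x_t)\Big|\cp0 .
\]
So $X_t$ satisfies (\ref{path}), and Lemma \ref{le3} gives $Z=T_S/s_n+o_p(1)$. Theorem \ref{th1} completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}
Let $P_n$ be the i.i.d.\ $N(0,I_p)$ law. It satisfies (A1)--(A4) with $\Omega=I_p/p$. Let $\nu$ be the uniform law on the sphere. Fix $u\in(0,1)$, $\lambda>0$ and an interval $J$, and put $k=\lfloor un\rfloor$, $v=1-u^2$ and $A=\{T_k/\sigma_S\in J\}$. With $\psi(x)=\max\{-1/2,\min(x,1/2)\}$, define for $t>k$
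\[
f_t(y)=\psi(\lambda I_Aw_t^\top y/\sigma_S),\qquad \mu_t=\int yf_t(y)\,\nu(dy).
\]
Under $P_n^*$, let $U_1,\ldots,U_k$ be i.i.d.\ with law $\nu$. For $t>k$, let the conditional law of $U_t$ given $\F_{t-1}$ be
\[
\frac{(1+f_t)\,\nu+|\mu_t|\,\delta_{-U(\mu_t)}}{1+|\mu_t|},
\]
where $\delta_y$ is the point mass at $y$. Since $f_t$ is odd, this is a probability measure, and its mean is zero. Put $\eps_t=r_tU_t$ with i.i.d.\ $\chi_p$ radii independent of the signs. The construction commutes with rotations, so each $U_t$ is uniform. Thus the $\eps_t$ are martingale differences with $N(0,I_p)$ marginals, and (A1) holds.

Dropping the atoms shows that $P_n^*(Z_n>z_\alpha)\ge E_{P_n}\{L_nI(Z_n>z_\alpha)\}$, where
\[
L_n=\prod_{t>k}\frac{1+f_t(U_t)}{1+|\mu_t|}.
\]
We now work under $P_n$ and write $x_t=D_t/\sigma_S$. By Lemma \ref{le2} and the proof of Theorem \ref{th1}, $\max_t|x_t|\cp0$, and both $\sum_{t>k}x_t^2$ and $\sum_{t>k}E(x_t^2\mid\F_{t-1})$ tend to $v$ in probability. The Cauchy--Schwarz inequality gives $|\mu_t|^2\le I_A\lambda^2p^{-1}E(x_t^2\mid\F_{t-1})$. Therefore
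\[
\sum_{t>k}|\mu_t|\le I_Ac_*+o_p(1),\qquad c_*=\lambda\{v(1-u)/\gamma\}^{1/2}.
\]
A Taylor expansion now yields
\[
\log L_n\ge I_A\{\lambda(T_n-T_k)/\sigma_S-\lambda^2v/2-c_*\}+o_p(1).
\]
Let $W\sim N(0,u^2)$ and $W'=(W-z_\alpha)/\sqrt v$, so that $E\Phi(W')=\alpha$. By (\ref{joint}), the assumption on $Z_n$ and Fatou's lemma,
\[
\liminf_nP_n^*(Z_n>z_\alpha)\ge\alpha+E\big[I(W\in J)\{e^{-c_*}\Phi(W'+\lambda\sqrt v)-\Phi(W')\}\big].
\]
Choose $J=[z_\alpha-\sqrt v,z_\alpha]$ and $\lambda=v^{-1/2}$. Then $W'\in[-1,0]$ when $W\in J$, and $\min_{-1\le y\le0}\Phi(y+1)/\Phi(y)>1$. Since $c_*=\{(1-u)/\gamma\}^{1/2}$, the expectation is positive for $u$ close to one. If $\gamma=\infty$, then $c_*=0$, and the lower bound tends to one when $J=\mathbb R$ and $\lambda\to\infty$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th5}}
Rescale so that $\tr(\Sigma_0)=p$. By (A5), $|A_1|$, $|\Sigma_1|$ and $|\Sigma_{01}|$ are $O(1)$, and $a:=\tr(\Sigma_{01})/p=O(n^{-1/2})$. For independent uniform vectors $\bu,\bu'$ and any matrix $M$, we use the standard bounds
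\begin{equation}\label{sph}
\|M\bu\|_4\le Cp^{-1/2}|M|,\qquad\|\bu^\top M\bu'\|_4+\|\bu^\top M\bu-p^{-1}\tr(M)\|_2\le Cp^{-1}|M| .
\end{equation}
Put $\delta_t=r_{t-1}/r_t$, $x_t=A_0\bu_t$, $y_t=\delta_tA_1\bu_{t-1}$ and $\G_t=\sigma(r_s,\bu_s:s\le t)$. Then $U_t=U(x_t+y_t)$ and $E\delta_t=c_1$. Note that $\delta_{t-1}\delta_t$ has the same law as $\delta_t$.

The variables $n|y_t|^2$ are uniformly integrable. Hence there are $\eta_n\to0$ such that $nP(|y_t|>\eta_n)\to0$, and $\bar y_t=y_tI(|y_t|\le\eta_n)$ satisfies $\|y_t-\bar y_t\|_2=o(n^{-1/2})$. Changing the sample on an event of vanishing probability, we may assume that
\[
U_t=\omega_t(x_t+\bar y_t),\qquad\omega_t=|x_t+\bar y_t|^{-1}.
\]
The $\omega_t$ are bounded, $\omega_t\cp1$, and $|\omega_t-|x_t|^{-1}|\le C\eta_n$.

A superscript $0$ marks quantities computed from the i.i.d.\ signs $U_t^0=U(x_t)$, which satisfy (A1)--(A4) by Example (I). By (\ref{sph}) and the Cauchy--Schwarz inequality, $\|E(U_t^0U_t^{0\top})-A_0A_0^\top/p\|_\op=o(p^{-1})$. So $s_n^0\sim\sigma:=\tr(\Sigma_0^2)/(\sqrt2p^2)\asymp p^{-1}$.

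In this proof we drop the factor $(n-1)^{-1/2}$ and write, for $t\ge2$,
\[
Y_t=U_{t-1}\otimes U_t=\mu+Y_t^0+\tilde Y_t,\qquad\mu=EY_t .
\]
Let $\Gamma,\Gamma^0,\tilde\Gamma$ be the covariance matrices of $Y_t,Y_t^0,\tilde Y_t$. These three vectors are independent of $\G_{t-3}$. By stationarity, all $o(\cdot)$ terms below are uniform in $t$.

\medskip\noindent{\it Step 1: the mean.} For random vectors $V,W$, we have $|E(VW^\top)|\le\|E(VV^\top)\|_\op^{1/2}\|W\|_2$. The variables $p\{v^\top(x_t+\bar y_t)\}^2$ are uniformly integrable over $n$ and unit vectors $v$. Hence
\begin{equation}\label{opn}
\|E(U_tU_t^\top)\|_\op=O(p^{-1}),\qquad\|E\{(\omega_t-1)^2(x_t+\bar y_t)(x_t+\bar y_t)^\top\}\|_\op=o(p^{-1}).
\end{equation}
Let $F(y)=EU(x_t+y)$, so that $F(0)=0$. With $z=x_t+y$, its derivative is $E(|z|^{-1}I_p-|z|^{-3}zz^\top)$. This equals $I_p+o(1)$ in operator norm, uniformly over $|y|\le\eta_n$. Hence $\|F(\bar y_t)-y_t\|_2=o(n^{-1/2})$.

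Conditioning on $\G_{t-1}$ and $r_t$ gives $E(U_{t-1}U_t^\top)=E\{U_{t-1}F(\bar y_t)^\top\}$. By (\ref{opn}), we may replace first $F(\bar y_t)$ with $y_t$, and then $U_{t-1}$ with $x_{t-1}+\bar y_{t-1}$, at a cost of $o((np)^{-1/2})$ in Frobenius norm. Finally, $E(x_{t-1}y_t^\top)=c_1A_0A_1^\top/p$ and $E(\bar y_{t-1}y_t^\top)=0$. Thus
\[
|\mu|^2=c_1^2p^{-2}\tr(\Sigma_0\Sigma_1)+o((np)^{-1})=O((np)^{-1}).
\]

\noindent{\it Step 2: the covariances.} The vector $Y_t-Y_t^0$ is a combination of $x_{t-1}\otimes x_t$, with a random coefficient bounded by $C\eta_n$, and of $x_{t-1}\otimes y_t$, $y_{t-1}\otimes x_t$ and $y_{t-1}\otimes y_t$, with bounded coefficients. For an independent copy $V'$ of $V$, $|E(VV^\top)|^2=E(V^\top V')^2$. By (\ref{sph}), this is $O(p^{-2})$ for the first of the four vectors and $O(p^{-3})$ for the others. The Frobenius norm is monotone on nonnegative definite matrices, so $|\tilde\Gamma|=o(p^{-1})$. Since $\Gamma\le2\Gamma^0+2\tilde\Gamma$ and $\|\Gamma^0\|_\op=O(p^{-2})$, we also have
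\[
|\Gamma|+|\Gamma^0|=O(p^{-1}),\qquad\mu^\top\Gamma\mu=o(n^{-1}p^{-2}).
\]

\noindent{\it Step 3: pairs with $2\le s\le t-3$.} Write
\[
Y_s^\top Y_t-Y_s^{0\top}Y_t^0-|\mu|^2=\tilde Y_s^\top(Y_t-\mu)+Y_s^{0\top}\tilde Y_t+\mu^\top(Y_t-\mu)+(Y_s-\mu)^\top\mu,
\]
and sum over $s$. The first three sums have conditional mean zero given $\G_{t-3}$. Their second moments are at most $3t\,\tr(\tilde\Gamma\Gamma)$, $3t\,\tr(\Gamma^0\tilde\Gamma)$ and $t^2\mu^\top\Gamma\mu$, and each of these is $t\cdot o(p^{-2})$. The fourth sum has second moment at most $3t\mu^\top\Gamma\mu=o(p^{-2})$.

\medskip\noindent{\it Step 4: pairs with $s=t-j$, $j=1,2$.} By (\ref{sph}), each of $y_{t-j}^\top x_t$, $y_{t-j}^\top y_t$, $x_{t-2}^\top y_t$ and $x_{t-1}^\top y_t-a\delta_t$ has $L^2$ norm $o(p^{-1/2})$. Put
\[
e_{tj}=x_{t-j}^\top x_t+a\delta_tI(j=1).
\]
The variables $pe_{tj}^2$ are uniformly integrable. The factors $\omega_t$ and the truncation indicators are bounded and tend to one in probability. Hence $\|U_{t-j}^\top U_t-e_{tj}\|_2=o(p^{-1/2})$, and
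\[
E|Y_{t-j}^\top Y_t-e_{t-1,j}e_{tj}|=o(p^{-1}).
\]
The product $e_{t-1,j}e_{tj}$ has $L^2$ norm $O(p^{-1})$, and its conditional mean given $\G_{t-3}$ is $c_1a^2I(j=1)$. Likewise, $Y_{t-j}^{0\top}Y_t^0$ has $L^2$ norm $O(p^{-1})$ and conditional mean zero.

\medskip\noindent{\it Step 5: conclusion.} Let $d_t=\{(t-4)_+|\mu|^2+c_1a^2\}/(n-1)$ for $t\ge3$, and $d_1=d_2=0$. Then $0\le d_t\le C/(np)$ and $\sum_td_t=\sigma\{\Delta_n+o(1)\}$, with $\Delta_n=O(1)$. Steps 3 and 4 show that
\[
p(n-1)(D_t-D_t^0-d_t)=\chi_t+\chi_t',
\]
where $\chi_t$ is $\G_t$-measurable, $E(\chi_t\mid\G_{t-3})=0$, $E\chi_t^2\le C+t\cdot o(1)$ and $E|\chi_t'|=o(1)$. By (\ref{block}) with $\ell=3$, and since $\sum\chi_t'^2\le(\sum|\chi_t'|)^2$, we obtain for every $k\to\infty$ with $k\le n$
\[
\max_{j\le n}\Big|\sum_{t\le j}(D_t-D_t^0-d_t)\Big|=o_p(\sigma),\qquad\sum_{t\le k}(D_t-D_t^0)^2=o_p(\sigma^2k^2/n^2).
\]
The first relation and Theorem \ref{th1} give $T_S/\sigma-\Delta_n\cd N(0,1)$. The second relation and Lemma \ref{le2}, applied to $D_t^0$, give $(n/k)^2Q_k/\sigma^2\cp1$. In particular, $Q_n/\sigma^2\cp1$ and $\hat\sigma/\sigma\cp1$.

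As in the proof of Theorem \ref{th3}(iii), $D_t^0/\sigma$ satisfies (\ref{path}) and $T_m^0=o_p(\sigma)$. The two relations above and the bound on $d_t$ then show that $X_t=I(t>m)D_t/\hat\sigma$ satisfies (\ref{path}) and that $T_m=o_p(\sigma)$. Lemma \ref{le3} gives $Z=T_S/\sigma+o_p(1)$, which proves the theorem. \hfill$\Box$

\end{document}
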